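# The Advantage of Novel Alternatives: An Exchange Proof and the Sampling Assumption It Needs

Claude

*Autonomous unpublished manuscript*

Running Head: Novelty by Exchange

## ABSTRACT

Le Mens, Kareev and Avrahami study a learner who values each alternative at its last observed payoff. Their theorem says that a new alternative, on entry, is at least as likely to be rated above an identical old one as below it. This paper proves the theorem by exchanging two independent draws. The proof works for all payoff distributions under either of two conditions. One is the premise of the original proof: the old alternative's marginal sampling probability is non-decreasing in its estimate. The other can be read off the choice rule: raising that estimate never makes a rival more likely to be sampled. Some such condition is needed. If each sampling probability is only assumed to increase in its own estimate, as the original model is worded, the theorem holds with two old alternatives but can fail with three or more.

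Keywords: Adaptive Sampling, Novelty, Learning, Exchangeability.

## INTRODUCTION

Why should an old alternative look worse than an identical new one? Earlier research offers two groups of formal results. The first concerns learners who avoid what has disappointed them and so fail to correct their low estimates (Denrell & March, 2001; Denrell, 2005). It includes the novelty theorem of Le Mens, Kareev and Avrahami (2015, Theorem 1), whose proof is the only one I know of. That proof establishes a total positivity ordering of densities by induction over periods. It then converts this ordering to stochastic dominance with a theorem of Karlin and Rinott (1980), and integrates.

The second group concerns the bias of sample means and empirical distributions in bandit problems (Nie, Tian, Taylor, & Zou, 2018; Shin, Ramdas, & Rinaldo, 2019; Shin, Rinaldo, & Ramdas, 2020). Shin and colleagues draw all payoffs in advance and vary one at a time, a device borrowed here.

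This paper gives a direct proof. Fix the learner's sequence of choices, and suppose that the old alternative's last draw is higher than the new alternative's first draw. Exchange the two. The new alternative is now ahead, and the fixed choices are at least as likely as before, because all the learner did after that last draw was to choose something else. Exchanging two independent copies is the classical trick behind Chebyshev's inequality for similarly ordered functions (see Hardy, Littlewood, & Pólya, 1934). Applied to one choice sequence at a time, it replaces all three stages of the original proof.

One qualification is unavoidable: read literally, the original theorem is false. Its proof uses a monotonicity property that does not follow from the stated assumptions. I prove the theorem whenever that property holds, and also under a condition that the usual choice rules visibly satisfy.

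The next section states the model and the theorem. The following one gives the counterexample to the literal reading. Complete proofs are in the Supplemental Material at the end.

## THE QUALITY ESTIMATION MODEL – FORMAL ANALYSIS

In each period $t=1,\dots,\tau-1$, a learner selects one of $K$ alternatives. Write $A_t$ for her choice and $A=(A_1,\dots,A_{\tau-1})$. At the start of a fixed period $\tau$, Alt. $N$ enters with the same payoff distribution as Alt. 1. Call Alts. $2,\dots,K$ the *rivals*.

### Model [METHODS]

**Payoff Distributions**

Alt. $k$ has an arbitrary payoff distribution $F_k$ on the real line. Let $X_{k,t}\sim F_k$, for $1\le k\le K$ and $0\le t<\tau$, and $Y\sim F_1$ be mutually independent. These are the *draws*.

**Initial Quality Estimates**

Write $Q_{k,t}$ for the estimate of Alt. $k$ at the start of period $t$. Initially, $Q_{k,1}=X_{k,0}$ and $Q_{N,\tau}=Y$.

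**Estimate Updating**

If $A_t=k$, then $Q_{k,t+1}=X_{k,t}$. The other estimates stay as they were.

**Sampling Rule**

Given the draws and her earlier choices, the learner selects Alt. $k$ with probability $PS_t^k(Q_{1,t},\dots,Q_{K,t})$. The rule may depend on the period. Consider two conditions, each meant for all $t<\tau$.

**(S) Substitution.** For each rival $k$, the probability $PS_t^k(q_1,\dots,q_K)$ is non-increasing in $q_1$.

**(M) Marginal monotonicity.** The marginal sampling probability $r_t(x)=P[A_t=1\mid Q_{1,t}=x]$ can be taken non-decreasing in $x$.

Condition (M) is the property used in the inductive step of Lemma 2 of Le Mens et al. (2015). Condition (S) is the weak substitution property of demand theory (e.g., Berry, Gandhi, & Haile, 2013), imposed only on changes in $q_1$.

### Main Formal Result [RESULTS]

**Theorem 1:** *If (S) or (M) holds, then for any number of alternatives, any payoff distributions and any entry period,*

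$$P[Q_{N,\tau}>Q_{1,\tau}]\;\ge\;P[Q_{N,\tau}<Q_{1,\tau}].\tag{1}$$

**Proof:** See the Supplemental Material below.

### Discussion

Through (M), Theorem 1 includes every case in which the original argument is valid. Discrete payoffs and ties need no separate treatment.

Checking (M) generally requires the joint distribution of the estimates, whereas (S) can be checked from the rule alone. It holds for:

- Every rule for two old alternatives with $PS^1$ increasing in $q_1$, since $PS^2=1-PS^1$.
- The logistic rule $PS^k=e^{sq_k}/\sum_j e^{sq_j}$ with $s\ge0$ and any $K$, since $q_1$ enters a rival's probability only through the denominator.
- Choosing the largest $q_k+\varepsilon_k$, where the noise and the tie-breaking order are independent of the estimates. Raising $q_1$ can only switch the choice to Alt. 1.
- Any fixed mixture of rules satisfying (S), such as $\varepsilon$-greedy choice.

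These include all the choice rules considered by Le Mens et al. Like their proof, Theorem 1 concerns the period of entry.

## THE QUALITY ESTIMATION MODEL – A COUNTEREXAMPLE

The original model states only the following assumption about choice.

**(O) Own monotonicity.** Each $PS^k$ is increasing in $q_k$.

The original proof infers (M) from (O). But the estimates become dependent as the learner samples, so conditioning on $Q_{1,t}$ also changes the distribution of the rivals' estimates. This can reverse both (M) and inequality (1).

### Model [METHODS]

Let $K\ge3$ and let all payoffs be uniform on $[-1,1]$. The learner selects

$$
\begin{cases}
\text{Alt. 1} & \text{if } q_2<0,\\
\text{Alt. 2} & \text{if } q_2\ge0 \text{ and } q_1<0,\\
\text{Alt. 3} & \text{if } q_2\ge0 \text{ and } q_1\ge0.
\end{cases}\tag{2}
$$

Each sampling probability is non-decreasing in its own estimate. Mixing in a little logistic choice makes each strictly increasing.

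### Results [RESULTS]

Under rule (2) with $\tau=3$, the new alternative is ahead with probability $15/32$ and behind with probability $17/32$. The next result says exactly for which $K$ and $\tau$ assumption (O) suffices.

**Proposition 2:** *Assumption (O) implies (1) if $K\le2$ or $\tau\le2$. For every $K\ge3$ and $\tau\ge3$, inequality (1) fails for some model with uniform payoffs and a time-independent rule in which each $PS^k$ is strictly increasing in $q_k$.*

**Proof:** See the Supplemental Material below.

### Discussion

Under rule (2), a low estimate of Alt. 1 sends the learner to Alt. 2, which eventually disappoints her and sends her back. A high estimate sends her to Alt. 3, where she stays. High estimates of Alt. 1 are therefore the ones that persist. Condition (S) excludes this diversion between rivals. Nie et al. (2018) exclude it too in their theorem on sample means, through an independence condition that they note is unnecessary with two alternatives.

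## GENERAL DISCUSSION AND CONCLUSION

Under (S), the advantage of the new alternative comes from one fact: lowering the old alternative's last draw cannot make the choices that followed it less likely. The case (M) reduces to this one by merging the rivals. The proof needs no densities, stochastic orders or outside theorems.

Under (S), it also gives more than (1). The inequality holds conditionally on every choice sequence of positive probability, and hence within any group of learners selected by their choices before entry.

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 1

**Under (S).** Fix a choice sequence $a$. Let $\ell$ be the last period in which it selects Alt. 1, with $\ell=0$ if there is none, and put $X=X_{1,\ell}$. Then $Q_{1,\tau}=X$ when $A=a$. Condition on all draws except $X$ and $Y$. Since $\ell$ is a fixed index, these two remain independent with distribution $F_1$.

Given $X$ and $Y$, the probability that $A=a$ is $\prod_{t<\tau}PS_t^{a_t}$, with each factor evaluated at the estimates produced by following $a$. No factor involves $Y$, and those with $t\le\ell$ do not involve $X$. For $t>\ell$, the estimate of Alt. 1 is $X$ and $a_t$ is a rival, so the factor is non-increasing in $X$ by (S). The product is thus a non-increasing function $w(X)$, and

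$$
\begin{aligned}
P[A=a,\ Y<X]&=E\big[w(X)\mathbf 1_{Y<X}\big]\\
&\le E\big[w(Y)\mathbf 1_{Y<X}\big]
=E\big[w(X)\mathbf 1_{Y>X}\big]=P[A=a,\ Y>X],
\end{aligned}
$$

where the middle equality exchanges $X$ and $Y$. Averaging over the other draws and summing over $a$ gives (1).

**Under (M).** Given $Q_{1,t}=x$, the next estimate is a fresh draw from $F_1$ with probability $r_t(x)$, and is $x$ otherwise (an observation also used by Le Mens et al.). So the distribution of $Q_{1,\tau}$ depends only on $F_1$ and $r_1,\dots,r_{\tau-1}$. The same is true of both sides of (1), because $Y$ is independent of $Q_{1,\tau}$. We may therefore replace the rivals by a single one, selected with probability $1-r_t(q_1)$. This rule satisfies (S). *QED.*

## SUPPLEMENTAL MATERIAL: PROOF OF PROPOSITION 2

**Cases in which (O) suffices.** If $K\le2$, then (O) implies (S). If $\tau\le2$, then (M) concerns at most the first period. It holds because the initial estimates are independent, so that $r_1(x)=E[PS_1^1(x,X_{2,0},\dots,X_{K,0})]$.

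**Failure under rule (2).** Let $K\ge3$ and $\tau\ge3$. The draw $Y$ exceeds an independent uniform draw on $[-1,1]$, $[0,1]$ or $[-1,0]$ with probability $1/2$, $1/4$ or $3/4$, respectively. There are three cases for the initial estimates.

1. $Q_{2,1}<0$, with probability $1/2$. Alt. 1 is always selected, and $N$ is ahead with probability $1/2$.
2. $Q_{2,1}\ge0$ and $Q_{1,1}\ge0$, with probability $1/4$. Alt. 3 is always selected, and $N$ is ahead with probability $1/4$.
3. $Q_{2,1}\ge0$ and $Q_{1,1}<0$, with probability $1/4$. Alt. 2 is selected until it gives a negative payoff, and Alt. 1 from then on. The initial estimate of Alt. 1 survives to period $\tau$ exactly when $X_{2,1},\dots,X_{2,\tau-2}$ are all non-negative, which has probability $2^{2-\tau}$. Otherwise $Q_{1,\tau}$ is uniform on $[-1,1]$. So $N$ is ahead with probability $\frac34\,2^{2-\tau}+\frac12(1-2^{2-\tau})=\frac12+2^{-\tau}$.

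Together these give

$$P[Q_{N,\tau}>Q_{1,\tau}]=\frac14+\frac1{16}+\frac14\Big(\frac12+2^{-\tau}\Big)=\frac7{16}+2^{-\tau-2}\le\frac{15}{32}.$$

**Strict monotonicity.** In each period, independently, use the logistic rule with $s=1$ with probability $1/(32\tau)$, and rule (2) otherwise. Each $PS^k$ is now strictly increasing in $q_k$. With the same draws, this learner and the previous one agree unless the logistic rule is used before period $\tau$. That has probability at most $(\tau-1)/(32\tau)<1/32$. Hence $P[Q_{N,\tau}>Q_{1,\tau}]<1/2$. Ties have probability zero, so (1) fails. *QED.*
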